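# An Eyring–Kramers Law for the Score Field of a Stratified Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on a stratified space is a mixture of distributions on intersecting manifolds. After Gaussian smoothing at a small level $\sigma$, its score drives a Langevin diffusion that changes stratum by passing through an intersection. We ask how fast these changes occur, and we determine the answer to leading order, constants included. The small eigenvalues, the log-Sobolev constant and the motion between strata are those of an explicit electrical network. When two strata of different dimensions meet in codimension $c\ge3$, their conductance has order $(\sigma^2\log(1/\sigma))^{(c-2)/2}$, with a constant given by the capacity of an ellipsoid determined by the crossing angles. The same network gives the exact score-matching cost of assigning wrong weights to the strata. We also obtain the rate for two strata that touch tangentially.

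## 1 Introduction

Score-based generative models represent a distribution through the scores of its Gaussian smoothings. The score at a single noise level already determines the smoothed distribution, and it defines a Langevin diffusion that samples from it. The speed of this diffusion is governed by the Poincaré constant of the smoothed distribution. The same constant governs how much a small score error says about the distribution.

Martinez, Tang and Lin (2026), henceforth MTL, study generative models on *stratified spaces*, which are finite unions of manifolds of varying dimensions. They write the score as a posterior-weighted average of the scores of the strata, and they show that the stratum of lowest dimension dominates it near an intersection. In their analysis the intersections form a null set that can be cut away. Yet these are the places where the score can carry mass between strata or compare their weights. This raises a question: *at what rate does the score field exchange mass between intersecting strata?*

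Existing bounds cover two extremes. For any distribution in a ball of radius $R$, the Poincaré constant after smoothing is at most $\sigma^2e^{4R^2/\sigma^2}$ (Bardet et al., 2018; see also Chen, Chewi and Niles-Weed, 2021). Exponential growth occurs for separated components, whose weights score matching can hardly see (Song and Ermon, 2019; Wenliang and Kanagawa, 2020; Koehler, Heckett and Risteski, 2023). On one connected manifold the constant stays bounded (Block et al., 2020). The classical Eyring–Kramers law treats isolated wells separated by saddles (Bovier et al., 2004; Menz and Schlichting, 2014), so it does not apply to intersecting strata.

Singular supports have received attention recently. Brosse and Dalalyan (2026) and Zhao and Ni (2026) describe the score locally at corners and junctions. García Trillos, He and Li (2023) study when graph Laplacians separate intersecting manifolds. Closest in spirit is Larsson (2026), who identifies candidate limiting Langevin dynamics on each stratum of the zero set of an analytic potential and leaves their concatenation open. His Gibbs measures differ from Gaussian smoothings. To our knowledge, even the order of the spectral gap in the model of MTL has not been determined.

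We find every small eigenvalue up to a factor $1+o(1)$. The main geometric effect is a *shadow*: a stratum of dimension $d_j$ dominates one of dimension $d_k>d_j$ out to distance $\sigma\sqrt{2(d_k-d_j)\log(1/\sigma)}$, and it acts there as a perfect conductor. The resulting capacities are familiar from the theory of small holes and narrow escape (Chavel and Feldman, 1988; Holcman and Schuss, 2014). Chen and Lou (2019) collapse a disc by hand to join a line to a plane. Here the noise performs the collapse and selects its size and shape. Our splitting into fluctuations within and between strata follows the approach of Menz and Schlichting (2014).

Section 2 fixes the model. Section 3 defines the network and states the main results. Section 4 turns to score matching, Section 5 to tangential contact, and Section 6 to examples. Section 7 discusses limitations. All proofs are in the appendices.

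## 2 Stratified Spaces and Langevin Dynamics

### 2.1 Geometric Setup

Let $\mathcal S=M_1\cup\dots\cup M_K\subset\mathbb R^D$ be connected.

**Assumption 1 (Strata).** Each $M_k$ is a compact connected $C^2$ submanifold without boundary, of dimension $1\le d_k<D$.

**Assumption 2 (Pairwise intersections).** For $j\ne k$, each nonempty $I_{jk}=M_j\cap M_k$ is a $C^2$ submanifold of dimension $m_{jk}<\min(d_j,d_k)$, and $T_zI_{jk}=T_zM_j\cap T_zM_k$ at each of its points.

This makes precise the positive crossing angle required by MTL. Integrals over $I_{jk}$ use its volume measure, which is counting measure if $m_{jk}=0$. The *codimension* of the intersection is
$$c_{jk}=\max(d_j,d_k)-m_{jk}.$$
We add one genericity condition.

**Assumption 3 (Triple points).** There are $C,\eta_0>0$ such that, for distinct $j,k,l$ and all $u>0$,
$$\operatorname{vol}\{z\in I_{jk}:\operatorname{dist}(z,M_l)\le u\}\le Cu^{\eta_0}.$$

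This holds if no point lies on three strata. For real-analytic strata it holds unless a whole component of some $I_{jk}$ lies in a third stratum.

### 2.2 Probabilistic Setup

Let $Q_*=\sum_k\omega_kQ_k$, where the weights are positive and $Q_k$ is a probability measure on $M_k$.

**Assumption 4 (Densities).** The measure $\omega_kQ_k$ has a positive continuous density $\rho_k$ on $M_k$.

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_D)$, and put
$$p_k=(\omega_kQ_k)*\phi_\sigma,\qquad p=\sum_kp_k,\qquad w_k=p_k/p,\qquad L=\log(1/\sigma).$$
The forward marginals of MTL are dilations of such densities. All limits below are taken as $\sigma\to0$ with $Q_*$ fixed.

The Langevin diffusion and its Dirichlet form are
$$dX_t=\nabla\log p(X_t)\,dt+\sqrt2\,dB_t,\qquad \mathcal E(f)=\int|\nabla f|^2p,\quad f\in H^1(p).$$
Its negative generator has discrete spectrum $0=\lambda_0<\lambda_1\le\cdots$, and the Poincaré constant is $1/\lambda_1$. The log-Sobolev constant is $\alpha=\inf_f\mathcal E(f)/\operatorname{Ent}_p(f^2)$.

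## 3 Reduction to an Electrical Network

### 3.1 Conductance of an Intersection

Fix an intersecting pair with $d_j\le d_k$, and write $I,m,c$ for $I_{jk},m_{jk},c_{jk}$. For $z\in I$ and $i\in\{j,k\}$, let
$$N_z=(T_zI)^\perp,\qquad V_i=T_zM_i\cap N_z.$$
Then $V_j\cap V_k=\{0\}$ and $\dim V_k=c$.

**Different dimensions.** On $M_k$, at distance $u$ from $M_j$, the ratio $p_j/p_k$ is roughly $\sigma^{d_j-d_k}e^{-u^2/2\sigma^2}$. The shadow of $M_j$ therefore has cross-section $rE_z$, where
$$r=\sigma\sqrt{2(d_k-d_j)L},\qquad E_z=\{v\in V_k:\operatorname{dist}(v,V_j)\le1\}.$$
This ellipsoid has semi-axes $1/\sin\theta_i$. Here $\theta_1,\dots,\theta_c$ are the principal angles between $V_k$ and $V_j$, completed by right angles.

For $c\ge3$, let $\operatorname{cap}(E)$ be the infimum of $\int|\nabla u|^2$ over $u\in C_c^1(\mathbb R^c)$ with $u\ge1$ on $E$. The classical formula for an ellipsoid is
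$$\operatorname{cap}(E_z)=2|\mathbb S^{c-1}|\Big(\int_0^\infty\prod_{i=1}^c(t+\sin^{-2}\theta_i)^{-1/2}\,dt\Big)^{-1}.$$

**Equal dimensions.** If $d_j=d_k=d$, neither stratum casts a shadow. For $\xi\in N_z$ put
$$W_i(\xi)=\rho_i(z)(2\pi)^{(d-D)/2}e^{-\operatorname{dist}(\xi,V_i)^2/2}.$$
For $c\ge3$, define
$$\Gamma(z)=\inf\Big\{\int_{N_z}|\nabla u|^2(W_j+W_k):\ u\in H^1_{\rm loc},\ \int_{N_z}\frac{u^2W_j+(1-u)^2W_k}{1+|\xi|^2}<\infty\Big\}.$$
The constraint prescribes the values $0$ and $1$ at infinity along $V_j$ and $V_k$. Appendix A.1 shows that $\Gamma$ is bounded above and away from zero.

For $c\ge2$ the *conductance* is $G_{jk}=s\int_I\kappa(z)\,dz$, with $s$ and $\kappa$ as follows.

| Dimensions | Codimension | $s$ | $\kappa(z)$ |
|---|---|---|---|
| $d_j<d_k$ | $c\ge3$ | $r^{c-2}$ | $\rho_k\operatorname{cap}(E_z)$ |
| $d_j<d_k$ | $c=2$ | $1/L$ | $2\pi\rho_k$ |
| $d_j=d_k$ | $c\ge3$ | $\sigma^{c-2}$ | $\Gamma(z)$ |
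| $d_j=d_k$ | $c=2$ | $1/L$ | $2\pi\rho_j\rho_k/(\rho_j+\rho_k)$ |

The remaining case $c=1$ forces $d_j=d_k$. Join all such pairs, and call the resulting classes of strata *blocks*. Let $N$ be the number of blocks. If the dimensions are distinct, then $N=K$.

Let $\mathcal A\subset\mathbb R^K$ consist of the vectors that are constant on blocks. The network is defined by
$$\mathcal G(a)=\sum_{j<k:\ I_{jk}\ne\emptyset,\ c_{jk}\ge2}G_{jk}(a_j-a_k)^2,\qquad \|a\|^2=\sum_k\omega_ka_k^2.$$
Let $0=\nu_0<\nu_1\le\dots\le\nu_{N-1}$ be the eigenvalues of $\mathcal G$ on $\mathcal A$, and let $\alpha_{\rm net}=\inf_{a\in\mathcal A}\mathcal G(a)/\operatorname{Ent}_\omega(a^2)$.

### 3.2 Spectrum and Log-Sobolev Constant

Our results rest on a two-sided comparison of energies. Define $a(f)\in\mathcal A$ by giving each block $B$ the value $\sum_{k\in B}\int fp_k\big/\sum_{k\in B}\omega_k$. Write $\operatorname{osc}(a)=\max_ka_k-\min_ka_k$.

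**Proposition 1.** *Under Assumptions 1–4, the following hold uniformly in $f$ and $a$.*

1. *For every $f\in H^1(p)$,*
$$\sum_k\int(f-a_k(f))^2p_k\le C\,\mathcal E(f),\qquad \mathcal G(a(f))\le(1+o(1))\,\mathcal E(f).$$
2. *There is a linear map $a\mapsto f_a$ on $\mathcal A$ with $\|f_a\|_\infty\le C\|a\|$ and*
$$\sum_k\int(f_a-a_k)^2p_k\le o(1)\operatorname{osc}(a)^2,\qquad \mathcal E(f_a)\le(1+o(1))\,\mathcal G(a).$$

**Theorem 2.** *Under Assumptions 1–4,*
$$\frac{\lambda_i}{\nu_i}\to1\quad(1\le i<N),\qquad \liminf_{\sigma\to0}\lambda_N>0.$$
*If $N\ge2$, then also $\alpha/\alpha_{\rm net}\to1$.*

In particular, the Poincaré constant stays bounded exactly when there is one block. It diverges whenever two dimensions differ. The theorem resolves each small eigenvalue even when the conductances have different orders.

**Remark 3.** Assumption 3 does not affect the powers of $\sigma$. Without it, Lemma 9 below with $U=\mathbb R^D$ and the test functions $\sum_ka_kw_k$ still give $C^{-1}\nu_i\le\lambda_i\le L^C\nu_i$ for $i<N$.

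### 3.3 Motion Between Strata

Let $\ell(x)$ be the block of the stratum nearest to $x$, with ties broken by index. Let $Y_t$ be the stationary Markov chain that jumps from block $B$ to block $B'$ at rate
$$\sum_{j\in B,\ k\in B'}G_{jk}\Big/\sum_{j\in B}\omega_j,$$
where $G_{jk}=0$ for disjoint strata.

**Theorem 4.** *Under Assumptions 1–4, let $X_0\sim p$ and fix $n$. The total variation distance between the laws of $(\ell(X_{t_1}),\dots,\ell(X_{t_n}))$ and $(Y_{t_1},\dots,Y_{t_n})$ tends to zero, uniformly over $t_1,\dots,t_n\ge0$.*

Because the convergence is uniform in time, one chain describes all the metastable time scales.

## 4 Score Matching and the Mixture Weights

At one noise level, the score error of a density $q$ is
$$\mathcal J(q)=\int|\nabla\log q-\nabla\log p|^2p.$$
Fix a different positive probability vector $\omega'$, and put $p'=\sum_k\omega_k'Q_k*\phi_\sigma$. The network gives the least score error of a model whose samples follow these wrong weights.

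**Corollary 5.** *Suppose Assumptions 1–4 hold and $a_k=\log(\omega_k'/\omega_k)$ is constant on blocks. Every family of positive locally Lipschitz densities with $\|q_\sigma-p'\|_1\to0$ satisfies*
$$\mathcal J(q_\sigma)\ge(1-o(1))\,\mathcal G(a).$$
*Some such family has $\mathcal J(q_\sigma)=(1+o(1))\,\mathcal G(a)$, which tends to zero.*

**Remark 6.** When the dimensions are distinct, arbitrary wrong weights are thus compatible with vanishing score error, although the support is connected. This does not conflict with the Wasserstein bound of MTL, which uses the score at all noise levels.

## 5 Tangential Contact

When Assumption 2 fails, the diffusion can cross the thin gap between two strata before it reaches their intersection. We treat the basic case.

Let $K=2$, $d_1=d_2=d\ge3$ and $M_1\cap M_2=\{0\}$, with a common tangent space $V$ at $0$. Near $0$, write $M_i$ as a graph $y_i(v)=v+\psi_i(v)$ over $V$. Suppose
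$$|\psi_1(v)-\psi_2(v)|=(1+o(1))H(v)\qquad(v\to0),$$
where $H$ is continuous, positive away from $0$, and homogeneous of degree $b\ge2$.

**Theorem 7.** *In this setting, under Assumptions 1 and 4, Proposition 1, Theorems 2 and 4, and Corollary 5 hold with $N=2$ and*
$$G_{12}=\frac{\rho_1(0)\rho_2(0)}{\rho_1(0)+\rho_2(0)}\ \operatorname{cap}\{H\le1\}\ \Big(4\sigma\sqrt{(1-1/b)L}\Big)^{(d-2)/b}.$$

## 6 Examples

For two strata in different blocks, $\lambda_1\sim G_{12}/(\omega_1\omega_2)$.

**Circle and sphere.** The first synthetic dataset of MTL has a circle of weight $0.4$ crossing a uniformly weighted unit sphere of weight $0.6$ at two points. Thus $G_{12}=2\cdot2\pi\cdot0.6/(4\pi L)$, and in every ambient dimension
$$\lambda_1\sim\frac{5}{2\log(1/\sigma)}.$$

**Curve and three-manifold.** Suppose a curve meets a three-dimensional stratum $M_2$ at one point $z$, at angle $\theta\in(0,\pi/2)$. The shadow is a prolate spheroid, and
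$$\lambda_1\sim\frac{8\pi\rho_2(z)}{\omega_1\omega_2}\,\frac{\cot\theta}{\log\cot(\theta/2)}\ \sigma\sqrt{\log(1/\sigma)}.$$
The way mass is spread along the curve does not enter.

## 7 Discussion

Although the intersections carry no probability, they determine the slow dynamics and the sensitivity of the score to the mixture weights. For transversal crossings, the codimension sets the power of $\sigma$. In codimension at least three, a difference in dimension adds a power of $\log(1/\sigma)$.

We have not quantified the error terms, and we expect slow convergence in the cases involving logarithms. Sharp constants remain open when several strata share a whole component of an intersection, and for tangencies between strata of different dimensions. Our results concern continuous time and do not address discretization.

## Appendix A. Proofs for Section 3

The positive constants $C$ and $\eta$ may change between lines. They may depend on $Q_*$ and on fixed auxiliary parameters, but not on $\sigma$, $f$ or $a$. The constant in $O(\epsilon)$ depends only on $Q_*$. A quantity is *negligible* if it is $O(\sigma^n)$ for every $n$. We write $\zeta$ for a standard Gaussian vector. By density, we may take $f$ bounded and Lipschitz in Proposition 1.

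### A.1 Preliminary Estimates

**Densities.** A ball of radius $u$ has $Q_k$-mass at most $Cu^{d_k}$, and hence also $p_k$-mass at most $Cu^{d_k}$. Its $Q_k$-mass is at least $C^{-1}u^{d_k}$ if it is centered on $M_k$ and $u\le1$. With $\delta_k=\operatorname{dist}(\cdot,M_k)/\sigma$, it follows that
$$C^{-1}e^{-(\delta_k+1)^2/2}\le\sigma^{D-d_k}p_k\le C(1+\delta_k)^{d_k}e^{-\delta_k^2/2},\qquad \sigma|\nabla\log p_k|\le C(1+\delta_k).\tag{A.1}$$
For the lower bound, keep only the ball of radius $\sigma$ about a nearest point. Summing over shells bounds the contribution of $\{y:|x-y|\ge u\sigma\}$ to $\sigma^{D-d_k}p_k(x)$ by $C(1+u)^{d_k}e^{-u^2/2}$. Taking $u=\delta_k$ gives the upper bound. Using all $u\ge2(\delta_k+1)$ bounds the posterior mean of $|x-y|/\sigma$, which gives the score bound.

Put
$$T_k=\{\delta_k\le L\},\qquad \Omega_{jk}=\min(p_j,p_k)\,|\nabla\log(p_j/p_k)|^2.$$
Then
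$$\Omega_{jk}\le CL^2\sigma^{-2}\min(p_j,p_k)\quad\text{on }T_j\cap T_k.\tag{A.2}$$
The integral of $\Omega_{jk}$ over the complement is negligible, because $\delta_j\le\delta_k+C/\sigma$ and $\delta_k(y+\sigma\zeta)\le|\zeta|$ for $y\in M_k$.

**Coordinates.** Near $I=I_{jk}$, write $x=z+\xi$ with $z\in I$ and $\xi\in N_z$. For $i\in\{j,k\}$, Assumptions 1 and 2 give
$$\operatorname{dist}(x,M_i)=\operatorname{dist}(\xi,V_i)+O(|\xi|^2),\qquad \operatorname{dist}(x,I)\le C\max_{i=j,k}\operatorname{dist}(x,M_i).\tag{A.3}$$
The second bound holds on all of $\mathbb R^D$ by compactness. So $T_j\cap T_k$ lies within $C\sigma L$ of $I$ and has volume at most $C(\sigma L)^{D-m}$. In particular $\int\min(p_j,p_k)\to0$, and therefore $\int(1-w_k)p_k\to0$.

On $M_i$ we use the $C^1$ coordinates $(z,v)$, where $v$ is the projection of $\xi$ onto $V_i$. There $\xi=v+O(|v|^2)$, and the metric distortion of these coordinates tends to zero with $|v|$.

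If $d_j=d_k=d$, rescaling the integral that defines $p_i$ gives
$$\sigma^{D-d}p_i(z+\sigma\xi)\to W_i(\xi),\tag{A.4}$$
uniformly in $z$ and bounded $\xi$. This remains true if $Q_i$ is restricted to an open set $U$ and $z$ ranges over a compact subset of $I\cap U$.

**Bounds on $\Gamma$.** The function $W_k/(W_j+W_k)$ is admissible and has bounded energy, since $\min(W_j,W_k)\le Ce^{-|\xi|^2/C}$. For any admissible $u$, Hardy's inequality on the translates of $V_j$ and $V_k$ gives
$$C\int|\nabla u|^2(W_j+W_k)\ge\int\frac{u^2W_j+(1-u)^2W_k}{1+|\xi|^2}\ge\frac12\int\frac{\min(W_j,W_k)}{1+|\xi|^2}.$$
Thus $C^{-1}\le\Gamma\le C$. Measurability is checked in the proof of Lemma 10.

**Gaussian averages.** Put
$$F=f*\phi_\sigma,\qquad \bar a_k=\int F\,dQ_k,\qquad \mathcal E_U(f)=\int|\nabla f|^2\,\big((Q_*|_U)*\phi_\sigma\big).$$
The last quantity is additive in $U$. Jensen's inequality gives
$$\int_U|\nabla F|^2\,dQ_*\le\mathcal E_U(f).\tag{A.5}$$
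The Poincaré inequalities on $M_k$ and for the Gaussian give
$$\int(F-\bar a_k)^2dQ_k\le C\mathcal E(f),\qquad \int\operatorname{Var}f(y+\sigma\zeta)\,dQ_k(y)\le C\sigma^2\mathcal E(f).\tag{A.6}$$

### A.2 Proof of Proposition 1, Part 1

We first show that $F$ is nearly constant across a shadow. Let
$$J(y)=\int|\nabla f(x)|^2e^{-|x-y|^2/4\sigma^2}p(x)\,dx.$$

**Lemma 8.** *For $y\in M_k$ we have $|\nabla F(y)|^2\le C\sigma^{-d_k}J(y)$. If also $d_j<d_k$ and $\operatorname{dist}(y,M_j)\le(1-\epsilon)r$, then $|\nabla F(y)|^2\le C\sigma^{\eta-d_k}J(y)$.*

*Proof.* By Cauchy–Schwarz,
$$|\nabla F(y)|^2\le CJ(y)\,\sigma^{-D}\int\frac{e^{-3|u|^2/4}}{p(y+\sigma u)}\,du.$$
By $p\ge p_k$ and (A.1), the integrand is at most $C\sigma^{D-d_k}e^{-|u|^2/4+|u|}$. This proves the first claim. It also shows that the region $|u|+1>\epsilon r/(2\sigma)$ gains a factor $\sigma^\eta$. On the remaining region,
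$$p\ge p_j\ge C^{-1}\sigma^{d_j-D+(1-\epsilon/2)^2(d_k-d_j)}\ge C^{-1}\sigma^{d_k-D-\eta}.\qquad\square$$

Let $F_i(z,v)$ denote $F$ in the coordinates on $M_i$, and let $n_i=d_i-m$. For $\sigma\le u\le1$, Fubini's theorem gives
$$\int_I\sup_{|y-z|\le Cu}J(y)\,dz\le Cu^m\mathcal E(f).$$
Integrating Lemma 8 along the rays $t\mapsto(z,tv)$ therefore yields
$$\int_I\sup_{|v|\le\sigma}|F_i(z,v)-F(z)|^2dz\le C\sigma^{2-n_i}\mathcal E(f).\tag{A.7}$$
When $d_j<d_k$, it also yields
$$\int_I\sup_{v\in(1-\epsilon)rE_z}|F_k(z,v)-F(z)|^2dz\le C\sigma^{\eta-d_k}r^{m+2}\mathcal E(f)=o(r^{2-c})\,\mathcal E(f).\tag{A.8}$$

Next we record an inequality on a single fiber. Let $B\subset\mathbb R^n$, $n\ge3$, be the centered ball of a fixed small radius $r_0$. Let $\mu$ be the equilibrium probability measure of a compact set $E\subset B/4$ of positive capacity. Then
$$\Big|\int u\,d\mu\Big|\le\operatorname{cap}(E)^{-1/2}\|\nabla u\|_{L^2(B)}+C\|u\|_{L^2(B)}.\tag{A.9}$$
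To see this, let $\Psi$ be the Newtonian potential of $\mu$, so that $\|\nabla\Psi\|_2^2=1/\operatorname{cap}(E)$. Take a cutoff $\chi$ supported in $B$ and equal to one on $B/2$. Then $\int u\,d\mu=\int\nabla(\chi u)\cdot\nabla\Psi$, and $|\nabla\Psi|\le C$ where $\nabla\chi\ne0$.

For $n=2$ and $E=\{|v|\le\sigma\}$, take $\Psi=-(2\pi)^{-1}\log\max(|v|,\sigma)$. This gives (A.9) with $2\pi/L$ in place of the capacity. For $n=1$, Sobolev embedding gives it with a constant in place of the capacity.

Apply (A.9) to $F_i-\bar a_i$ with $E=\{|v|\le\sigma\}$. Together with (A.5)–(A.7), this gives the trace bound
$$\int_I(F-\bar a_i)^2\le CR_{n_i}\mathcal E(f),\qquad R_1=1,\quad R_2=L,\quad R_n=\sigma^{2-n}\ \ (n\ge3).\tag{A.10}$$

**Lemma 9.** *Let $c\ge2$, let $I'\subset I$ be compact, and let $U\supset I'$ be open in $\mathbb R^D$. Uniformly in $f$,*
$$(\bar a_j-\bar a_k)^2\,s\int_{I'}\kappa\le\mathcal E_U(f)+o(1)\,\mathcal E(f).$$

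*Proof.* Put $\Lambda_i(z)^2=\rho_i(z)\int_{|v|<r_0}|\nabla_vF_i|^2dv$. Given $\epsilon>0$, continuity and (A.5) let us choose $r_0$ so that
$$\int_{I'}(\Lambda_j^2+\Lambda_k^2)\le(1+\epsilon)\mathcal E_U(f).$$
In the first two cases below we show that
$$|\bar a_j-\bar a_k|\le(1+O(\epsilon))\Big(\frac{\Lambda_j^2+\Lambda_k^2}{s\kappa}\Big)^{1/2}+\operatorname{err}(z),\qquad \int_I\operatorname{err}^2=o(1/s)\,\mathcal E(f).\tag{A.11}$$
Multiplying by $\sqrt{s\kappa}$, taking the norm in $L^2(I')$ and letting $\epsilon\to0$ then proves the lemma.

*Case 1: $d_j<d_k$.* Here $n_j<c$, so $R_{n_j}=o(1/s)$. By (A.10), the difference $F(z)-\bar a_j$ is an error term. For $F(z)-\bar a_k$, use (A.9). If $c\ge3$, take $E=(1-\epsilon)rE_z$ and apply (A.8). If $c=2$, take the disc of radius $\sigma$ and apply (A.7). The last term of (A.9) is an error term by (A.6), because $s\to0$.

*Case 2: $d_j=d_k$ and $c=2$.* Using the disc on both strata gives
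$$|\bar a_j-\bar a_k|\le(L/2\pi)^{1/2}\big(\rho_j^{-1/2}\Lambda_j+\rho_k^{-1/2}\Lambda_k\big)+\operatorname{err}(z).$$
Cauchy–Schwarz gives (A.11).

*Case 3: $d_j=d_k$ and $c\ge3$.* Hardy's inequality in the fibers, applied with a cutoff, and (A.5)–(A.6) give
$$\int(F-\bar a_i)^2\operatorname{dist}(y,I)^{-2}dQ_i\le C\mathcal E(f).$$
For $x=y+\sigma\zeta$ we have $\operatorname{dist}(y,I)^2\le(1+|\zeta|^2)(\sigma^2+\operatorname{dist}(x,I)^2)$. Splitting $f(x)-\bar a_i$ at $F(y)$ and using the second bound in (A.6), we obtain
$$\int\frac{(f-\bar a_i)^2}{\sigma^2+\operatorname{dist}(x,I)^2}\,p_i\le C\mathcal E(f),\qquad i=j,k.\tag{A.12}$$

Suppose the lemma fails. Along some sequence $\sigma\to0$ there are then functions, normalized by $\bar a_j=0$ and $\bar a_k=1$, with
$$\sigma^{c-2}\int_{I'}\Gamma>\mathcal E_U(f)+\epsilon\,\mathcal E(f)$$
for a fixed $\epsilon>0$. In particular $\int_{I'}\Gamma>0$ and $\mathcal E(f)\le C\sigma^{c-2}$.

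By (A.4) and (A.12), the functions $u_\sigma(z,\xi)=f(z+\sigma\xi)$ and their $\xi$-gradients are bounded in $L^2$ on bounded parts of the normal bundle. Pass to a weak limit $u$. Lower semicontinuity in (A.12) shows that $u(z,\cdot)$ is admissible for $\Gamma(z)$ for almost every $z$. Lower semicontinuity of the energy then gives
$$\liminf\sigma^{2-c}\mathcal E_U(f)\ge\int_{I'}\Gamma.$$
Since $\mathcal E\ge\mathcal E_U$, this is a contradiction. $\square$

By Assumption 3, we can choose compact sets $I_{jk}'\subset I_{jk}$ that avoid all third strata and carry a fraction at least $1-\epsilon$ of $\int_{I_{jk}}\kappa$. These sets are pairwise disjoint, so they have disjoint open neighborhoods. Summing Lemma 9 and letting $\epsilon\to0$ gives $\mathcal G(\bar a)\le(1+o(1))\mathcal E(f)$.

If $c_{jk}=1$, then (A.10) gives $(\bar a_j-\bar a_k)^2\le C\mathcal E(f)$. Hence $\|\bar a-a(f)\|^2\le C\mathcal E(f)$. With (A.6), this proves the first inequality of Part 1. Since every $G_{jk}\to0$, it also gives $\mathcal G(\bar a-a(f))=o(1)\mathcal E(f)$. The second inequality follows from the triangle inequality for $\sqrt{\mathcal G}$. $\square$

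### A.3 Proof of Proposition 1, Part 2

We build a potential for each pair and then combine the potentials using the posterior weights. Put $\tau=e^{-\sqrt L}$.

**Lemma 10.** *Let $d_j\le d_k$, $c\ge2$ and $\epsilon>0$. For small $\sigma$ there are Lipschitz functions $h_{jk},h_{kj}:\mathbb R^D\to[0,1]$ with the following properties.*

1. $\int|\nabla h_{jk}|^2p_j+\int|\nabla h_{kj}|^2p_k\le(1+O(\epsilon))G_{jk}$.
2. $\int(1-h_{jk}-h_{kj})^2\,\Omega_{jk}\le\epsilon G_{jk}$.
3. *Both gradients are at most $C/(\sigma+\operatorname{dist}(x,I))$. Both functions are supported within $\sigma L$ of $I$ if $c\ge3$, and within $\tau$ of $I$ if $c=2$. If $d_j<d_k$, then $h_{jk}=0$.*

*Proof.* Property 3 is immediate from each construction.

*Case 1: $d_j<d_k$ and $c\ge3$.* Choose a compactly supported $C^1$ function $\varphi(z,v)\in[0,1]$ that equals one on $(1+\epsilon)E_z$ and satisfies
$$\int|\nabla_v\varphi|^2dv\le(1+O(\epsilon))\operatorname{cap}(E_z).$$
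Such functions exist locally in $z$, and a partition of unity preserves the bound by convexity. Let $\chi$ be a smooth cutoff equal to one on $[0,1]$. With $v$ the projection of $\xi$ onto $V_k$, set
$$h_{jk}=0,\qquad h_{kj}(x)=\varphi(z,v/r)\,\chi(|\xi-v|/r).$$
Since $\sigma/r\to0$, for each fixed $\zeta$ we have
$$r^{2-c}\int_{M_k}|\nabla h_{kj}(y+\sigma\zeta)|^2\rho_k(y)\,dy\to\int_I\rho_k\int|\nabla_v\varphi|^2\,dv\,dz.$$
The left side is at most $C(1+|\zeta|)^c$, so dominated convergence gives property 1.

Let $x\in T_j\cap T_k$ with $h_{kj}(x)\ne1$. By (A.3), either $\operatorname{dist}(x,M_k)\ge\epsilon r/3$ or $\operatorname{dist}(x,M_j)\ge(1+\epsilon/3)r$. In both cases (A.1) gives $\min(p_j,p_k)\le C\sigma^{d_k-D+\eta}$. By (A.2), the integral in property 2 is at most $L^C\sigma^{c-2+\eta}=o(G_{jk})$.

*Case 2: $c=2$.* Let $\tau_0=\sigma L^2$, and put
$$h(x)=\min\Big\{1,\frac{\log_+(\tau/\operatorname{dist}(x,I))}{\log(\tau/\tau_0)}\Big\},\qquad h_{kj}=\beta(z)h,\qquad h_{jk}=(1-\beta(z))h.$$
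Take $\beta=1$ if $d_j<d_k$. Otherwise let $\beta\in[0,1]$ be a $C^1$ function uniformly close to $\rho_j/(\rho_j+\rho_k)$.

The event $|\zeta|>L$ contributes negligibly. Off this event, the displacement $\sigma\zeta$ is $o(\tau_0)$. Since $\log(\tau/\tau_0)\sim L$, polar coordinates in $v$ give the energy
$$\frac{2\pi+o(1)}L\int_I\big(\beta^2\rho_k+(1-\beta)^2\rho_j\big).$$
The term containing $\nabla\beta$ has energy only $O(\tau^2)$. This proves property 1. Property 2 holds because $h=1$ on $T_j\cap T_k$.

*Case 3: $d_j=d_k=d$ and $c\ge3$.* For fixed $R$, consider pairs of compactly supported $C^1$ functions $u_j,u_k$ on the normal bundle, with values in $[0,1]$ and $u_j+u_k=1$ for $|\xi|\le R$. Their fiber energy
$$\int_{N_z}\big(|\nabla_\xi u_j|^2W_j+|\nabla_\xi u_k|^2W_k\big)$$
is continuous in $z$. Let $\Gamma_R(z)$ be its infimum over all pairs.

We have $\Gamma_R\le\Gamma$. Indeed, truncate an admissible $u$ to $[0,1]$, and multiply $u$ and $1-u$ by a common cutoff at radius $R'\to\infty$. The admissibility condition makes the cutoff errors vanish. Then mollify and extend in $z$.

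Conversely, any pair gives the admissible function $(W_ju_j+W_k(1-u_k))/(W_j+W_k)$. Differentiating it as in (A.13) below shows that $\sqrt\Gamma\le\sqrt{\Gamma_R}+Ce^{-R^2/C}$, with $C$ independent of $R$. So $\Gamma$ is a uniform limit of upper semicontinuous functions, and is measurable.

Countably many pairs suffice to realize the infimum $\Gamma_R$ at every $z$. Take finitely many whose minimum energy has integral close to $\int_I\Gamma_R$, and glue them by a partition of unity in $z$. By convexity, this produces one pair whose integrated energy is at most $(1+\epsilon)\int_I\Gamma$. Set
$$h_{jk}=u_j(z,\xi/\sigma),\qquad h_{kj}=u_k(z,\xi/\sigma).$$
Property 1 follows from (A.4). By (A.1) and (A.3),
$$\Omega_{jk}\le C\sigma^{d-D-2}e^{-\operatorname{dist}(x,I)^2/C\sigma^2}.$$
So property 2 holds if $R$ was chosen large enough. $\square$

Write $j\sim k$ for strata in the same block, and set $h_{kl}=0$ for disjoint strata. Define
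$$g_j=a_j+\sum_{k\sim j}\ \sum_{l\not\sim j}(a_l-a_k)h_{kl},\qquad f_a=\sum_jw_jg_j.$$
The function $g_j$ depends only on the block of $j$. We have
$$|f_a-a_j|\le C\operatorname{osc}(a)\Big(1-w_j+\sum_{k\not\sim l}h_{kl}\Big).$$
The supports of the $h_{kl}$ shrink to $Q_*$-null sets. This gives the sup-norm and $L^2$ claims of Part 2.

For the energy, differentiate:
$$\nabla f_a=\sum_jw_j\nabla g_j+\sum_{i<j}w_iw_j(g_i-g_j)\nabla\log(p_i/p_j).\tag{A.13}$$
Convexity and the bound $w_i^2w_j^2p\le\min(p_i,p_j)$ give
$$\sqrt{\mathcal E(f_a)}\le\Big(\sum_j\int|\nabla g_j|^2p_j\Big)^{1/2}+\sum_{i<j,\ i\not\sim j}\Big(\int(g_i-g_j)^2\Omega_{ij}\Big)^{1/2}.\tag{A.14}$$
Connectedness gives $\mathcal G(a)\ge C^{-1}\sigma^D\operatorname{osc}(a)^2$. So negligible multiples of $\operatorname{osc}(a)^2$ can be ignored.

Let $\mathcal Z$ be the set of points within $2\tau$ of at least three strata. For $u\le\tau$, Assumption 3 and a maximal $u$-separated set show that $\mathcal Z\cap\{\operatorname{dist}(\cdot,I_{kl})\le u\}$ is covered by at most $C\tau^{\eta_0}u^{-m_{kl}}$ balls of radius $2u$. Hence, for every $j$,
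$$\int_{\mathcal Z\cap\{\operatorname{dist}(\cdot,I_{kl})\le u\}}p_j\le C\tau^{\eta_0}u^{d_j-m_{kl}}.\tag{A.15}$$
Note that $\tau^{\eta_0}L^C\to0$ for every $C$.

**First term of (A.14).** Suppose $j\sim k$ and $h_{kl}\not\equiv0$. Then $d_j=d_k\ge d_l$, so $d_j-m_{kl}=c_{kl}$. Property 3 and a dyadic sum of (A.15) give
$$\int_{\mathcal Z}|\nabla h_{kl}|^2p_j\le L^C\tau^{\eta_0}\sigma^{c_{kl}-2}=o(G_{kl}).$$
Outside $\mathcal Z$, potentials belonging to different pairs have disjoint supports. There $|\nabla h_{kl}|^2p_j$ has negligible integral unless $j=k$. By property 1,
$$\sum_j\int|\nabla g_j|^2p_j\le(1+O(\epsilon)+o(1))\,\mathcal G(a).$$

**Second term of (A.14).** For $i\not\sim j$, the difference $g_i-g_j$ is
$$(a_i-a_j)(1-h_{ij}-h_{ji})$$
plus terms $\pm(a_l-a_k)h_{kl}$ with $\{k,l\}\ne\{i,j\}$ and $k$ in the block of $i$ or $j$. Property 2 controls the displayed term. For the others, suppose by symmetry that $k\sim i$. The set $\operatorname{supp}h_{kl}\cap T_i\cap T_j$ lies in $\mathcal Z$.

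- If $c_{kl}\ge3$, apply (A.2), and then (A.15) to $I_{kl}$ and $p_i$ with $u=\sigma L$.
- If $c_{kl}=2$, apply (A.2), and then (A.15) to $I_{ij}$ and the higher-dimensional of $M_i,M_j$ with $u=C\sigma L$. Here $c_{ij}\ge2$.

In both cases $\int h_{kl}^2\Omega_{ij}\le L^C\tau^{\eta_0}\sigma^{c_{kl}-2}=o(G_{kl})$.

Thus $\mathcal E(f_a)\le(1+O(\sqrt\epsilon)+o(1))\mathcal G(a)$. Letting $\epsilon\to0$ slowly enough with $\sigma$ completes the proof. $\square$

### A.4 Proof of Theorem 2

**Eigenvalues.** Part 2 of Proposition 1 gives $\|f_a\|_{L^2(p)}=(1+o(1))\|a\|$. The min–max principle then gives $\lambda_i\le(1+o(1))\nu_i\to0$ for $i<N$.

On the span of the first $i+1$ eigenfunctions, Part 1 gives $\|a(f)\|=(1+o(1))\|f\|_{L^2(p)}$. The map $f\mapsto a(f)$ is therefore injective there, and min–max gives $\nu_i\le(1+o(1))\lambda_i$.

The span of the first $N+1$ eigenfunctions contains a nonzero $f$ with $a(f)=0$. Part 1 then gives $\lambda_N\ge1/C$.

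**Log-Sobolev constant.** It suffices to consider $f\ge0$ and $a\ge0$. Each $Q_k$ satisfies a log-Sobolev inequality. By tensorization with the Gaussian, so does $p_k/\omega_k$, uniformly in $\sigma\le1$.

Put $b_k=(\int f^2p_k/\omega_k)^{1/2}$ and $\Phi(a)=\operatorname{Ent}_\omega(a^2)^{1/2}$. The chain rule for entropy gives
$$\Phi(b)^2\le\operatorname{Ent}_p(f^2)\le\Phi(b)^2+C\mathcal E(f).$$
On $[0,\infty)^K$ we have $\Phi(a)^2\ge\operatorname{Var}_\omega(a)\ge C^{-1}\operatorname{osc}(a)^2$. Also
$$|\partial_k\Phi^2|=2\omega_ka_k\big|\log(a_k^2/\|a\|^2)\big|\le C\operatorname{osc}(a),$$
so $\Phi$ is Lipschitz there. Finally, $\omega_k(b_k-a_k)^2\le\int(f-a_k)^2p_k$ for $a_k\ge0$.

Part 1 now gives
$$\operatorname{Ent}_p(f^2)^{1/2}\le\Phi(a(f))+C\sqrt{\mathcal E(f)}\le\big((1+o(1))\alpha_{\rm net}^{-1/2}+C\big)\sqrt{\mathcal E(f)}.$$
Since $\alpha_{\rm net}\to0$, we get $\alpha\ge(1-o(1))\alpha_{\rm net}$. Part 2 gives $\operatorname{Ent}_p(f_a^2)\ge(1-o(1))\Phi(a)^2$, and hence the reverse inequality. $\square$

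### A.5 Proof of Theorem 4

We compare resolvents, a route to metastability developed by Landim, Marcondes and Seo (2021). Let $\iota a(x)$ be the value of $a$ on the block $\ell(x)$. Uniformly over $\|a\|\le1$, we have $\sum_k\int(\iota a-a_k)^2p_k\to0$.

We claim that, uniformly also over $\beta>0$,
$$\min_f\big\{\|f-\iota a\|_{L^2(p)}^2+\mathcal E(f)/\beta\big\}=\min_{a'\in\mathcal A}\big\{\|a'-a\|^2+\mathcal G(a')/\beta\big\}+o(1).$$
Both minimizers have bounded norm, and both minima are bounded. For the upper bound take $f=f_{a'}$. For the lower bound take $a'=a(f)$, and use that $f\mapsto a(f)$ is a contraction with $a(\iota a)=a+o(1)$.

The two minima are the integrals of $\lambda/(\beta+\lambda)$ against the spectral measures of $\iota a$ and $a$. The total masses of these measures agree up to $o(1)$. The functions $\beta/(\beta+\lambda)$ span a dense subspace of $C_0[0,\infty)$, so finite combinations of them approximate $e^{-\lambda}$ uniformly.

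Let $P_t$ and $S_t$ be the semigroups of $X$ and $Y$. Rescaling $\lambda$ and polarizing gives
$$\langle\iota a',P_t\iota a\rangle=\langle a',S_ta\rangle+o(1),$$
uniformly in $t\ge0$ and bounded $a,a'$. Expanding the square then gives
$$\sup_{t\ge0}\|P_t\iota a-\iota S_ta\|_{L^2(p)}\to0.$$
The map $\iota$ preserves products. Applying this estimate and the Markov property successively to the $n$ block indicators proves the theorem. $\square$

## Appendix B. Proof for Section 4

We have $\mathcal J(q)=\mathcal E(\log(q/p))$ and $p'/p=\sum_le^{a_l}w_l$. If $\|q_\sigma-p'\|_1\to0$, then $\log(q_\sigma/p)\to a_k$ in $p_k$-measure for each $k$.

We may assume $\mathcal J(q_\sigma)<\infty$. Let $f$ be the truncation of $\log(q_\sigma/p)$ at $\pm(\max_k|a_k|+1)$. Then $\mathcal E(f)\le\mathcal J(q_\sigma)$ and $a(f)\to a$. Comparing the terms with $a_j\ne a_k$ one at a time gives $\mathcal G(a(f))\ge(1-o(1))\mathcal G(a)$. Part 1 of Proposition 1 now gives the lower bound.

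For the upper bound, take $q_\sigma=pe^{f_a}/\int pe^{f_a}$. The function $f_a$ is uniformly bounded and tends to $a_k$ in $L^2(p_k)$, so $\|q_\sigma-p'\|_1\to0$. Moreover $\mathcal J(q_\sigma)=\mathcal E(f_a)\le(1+o(1))\mathcal G(a)$. $\square$

## Appendix C. Proof for Section 5

It suffices to prove Proposition 1 in this setting. Put
$$r=4\sigma\sqrt{(1-1/b)L},\qquad l=r^{1/b},\qquad E=\{H\le1\},\qquad \gamma=2-2/b.$$
These choices give $e^{-(r/2)^2/2\sigma^2}=\sigma^\gamma$. The estimates (A.1), (A.2), (A.5) and (A.6) do not use transversality.

**Part 1.** Let $\bar f(x)$ be the average of $f$ over $B(x,\sigma)$. Then $|\bar f(y)-F(y)|^2\le C\operatorname{Var}f(y+\sigma\zeta)$.

For $v\in(1-\epsilon)lE$, the segment from $y_1(v)$ to $y_2(v)$ has length at most $(1-\epsilon)r$. By (A.1), $p\ge C^{-1}\sigma^{d-D+\gamma-\eta}$ within $\sigma$ of this segment. Integrating $\nabla\bar f$ along it gives
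$$|\bar f(y_1(v))-\bar f(y_2(v))|^2\le Cr^2\sigma^{\eta-d-\gamma}\int_{B(y_1(v),2r)}|\nabla f|^2p.$$
Integrate over $v$ and use (A.6). With $F_i=F\circ y_i$, we obtain
$$\int_{(1-\epsilon)lE}(F_1-F_2)^2dv\le C\big(\sigma^2+L^C\sigma^{2/b+\eta}\big)\mathcal E(f)=o(l^2)\,\mathcal E(f).$$

Mollify the equilibrium measure of $(1-2\epsilon)lE$ at a small fixed multiple of the scale $l$. This gives a probability measure $\mu$ on $(1-\epsilon)lE$ with density at most $Cl^{-d}$. Therefore
$$\Big|\int(F_1-F_2)\,d\mu\Big|^2=o(l^{2-d})\,\mathcal E(f).$$
Mollification does not increase the energy of the potential, so (A.9) holds for $\mu$ with the capacity of $(1-2\epsilon)lE$. Apply it to $F_1-\bar a_1$ and $F_2-\bar a_2$, and use Cauchy–Schwarz as in Case 2 of Lemma 9. This gives
$$G_{12}(\bar a_1-\bar a_2)^2\le(1+O(\epsilon)+o(1))\,\mathcal E(f).$$
The other inequality of Part 1 follows from (A.6).

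**Part 2.** Choose $\varphi\in C_c^1(V;[0,1])$ equal to one on $(1+\epsilon)E$, with energy at most $(1+O(\epsilon))\operatorname{cap}(E)$. Let $v$ be the projection of $x$ onto $V$, and set
$$h=\varphi(v/l)\,\chi(|x-v|/l),\qquad h_{21}=\beta h,\qquad h_{12}=(1-\beta)h,\qquad \beta=\frac{\rho_1(0)}{\rho_1(0)+\rho_2(0)}.$$
Since $\sigma/l\to0$, property 1 of Lemma 10 follows by the dominated convergence argument of its Case 1.

The set $T_1\cap T_2$ shrinks to $0$. On it, $\operatorname{dist}(x,M_i)=(1+o(1))|x-y_i(v)|$. Hence $|v|\le C(\sigma L)^{1/b}$ and $|x-v|=o(l)$ there, and the set has volume at most $C(\sigma L)^{D-d+d/b}$.

Where $h\ne1$ on this set, we have $v\notin(1+\epsilon)lE$. One of the strata is then at distance at least $(1+\epsilon)r/2$, so $\min(p_1,p_2)\le C\sigma^{d-D+\gamma+\eta}$. By (A.2),
$$\int(1-h)^2\Omega_{12}\le L^C\sigma^{(d-2)/b+\eta}=o(G_{12}).$$
Define $f_a$ as in Appendix A.3. There are no third strata, so (A.14) gives the energy bound directly. The $L^2$ bound follows as before from $\int\min(p_1,p_2)\to0$. Letting $\epsilon\to0$ completes the proof. $\square$
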